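# Learning Cost-Sensitive Active Classifiers with No Limit on the Number of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active classifier buys attribute values one at a time and then predicts a label, paying a penalty if it is wrong. Greiner, Grove and Roth showed that the best classifier making at most $k$ tests can be learned, for any concept and distribution, in time roughly $n^k$. This is polynomial only for constant $k$. We give guarantees for every $k\le n$. Let $K$ be the ratio of the worst-case cost of guessing to the price of the cheapest test. Under an arbitrary distribution, the exponent of $n$ can be reduced to $\min\{k,\,K\ln(1/\epsilon)\}$. For unrestricted classifiers, the earlier exponent was linear in $1/\epsilon$. Under the Strong Exponential Time Hypothesis, the coefficient $K$ cannot be replaced by $K-6$. If the conditional covariance matrices of the attributes have bounded norm, however, a fixed cost structure allows near-optimal unrestricted classifiers to be learned in polynomial time, for every concept. This case includes all product distributions.

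**Keywords:** active classifiers, cost-sensitive learning, PAC-learnability, decision trees, fine-grained complexity

## 1 Introduction

An *active classifier* decides what to find out about an instance before it decides what the instance is. Consider a technician who must declare an engine sound or faulty. There are $n$ measurements available, each costing \$10, and a wrong verdict costs \$100. A good procedure makes few measurements on average. It may still make very many on an unusual engine, because money already spent has no bearing on whether the next measurement is worthwhile. We would like to learn, from records of past engines, a procedure whose expected cost is within \$1 of the best possible.

Greiner, Grove and Roth [GGR02] formalized this task as *PACT-learning*. Scale the larger penalty to 1, so that the tolerance above is $\epsilon=0.01$. Their main result (Theorem 7 there) learns the best classifier that makes at most a fixed number $k$ of tests, for any concept and any distribution, in time
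$$O\big(\epsilon^{-2}\,n^k\,[\log n+\log(1/\delta)]\big).\tag{1}$$
To compete with all classifiers, their Proposition 18 takes $k$ proportional to $1/\epsilon$. For the technician, this makes the exponent of $n$ equal to 1000.

This paper removes the requirement that $k$ be fixed, and lets the costs determine the running time. The technician's exponent becomes 20 under an arbitrary distribution. If the measurements are weakly dependent it becomes 5, whatever the tolerance.

Section 2 fixes the model, and Section 3 shows that logarithmically many tests suffice. Section 4 derives a learner for arbitrary distributions that has (1) as a special case. At fixed accuracy it also beats the exponent in (1) for every $k\ge2$, even when tests are free. The same section proves a nearly matching conditional lower bound for unrestricted classifiers, which rules out polynomial time in general. Section 5 obtains polynomial time under weak dependence, with no assumption on the concept. Section 6 discusses earlier work and Section 7 lists what remains open. The theorems are proved in the appendix.

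## 2 Framework

An instance $x\in\{0,1\}^n$, $n\ge 2$, is drawn from an unknown distribution $P$. Its label is $y=\varphi(x)\in\{0,1\}$, for an arbitrary unknown concept $\varphi$. As in the main theorem of [GGR02], the learner receives complete labeled instances, while the classifier initially sees no attribute.

An active classifier is then a decision tree. We write $\mathcal A^k$ for the trees of depth at most $k$, and $\mathcal A^{all}=\mathcal A^n$. Testing $x_i$ costs $c_i$, and misclassifying an instance with label $b$ costs $e_b>0$. These numbers are known. We scale them so that $\max\{e_0,e_1\}=1$ and, as in [GGR02], assume $0\le c_1\le\dots\le c_n\le1$. The expected sum of the test costs and the penalty of a classifier $\alpha$ is $EC_P(\alpha)$.

**Definition 1** *An algorithm* learns $\mathcal A^k$ *if, given $\epsilon,\delta\in(0,1)$, it returns $\alpha\in\mathcal A^k$ such that, with probability at least $1-\delta$,*
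$$EC_P(\alpha)\le\min_{\alpha'\in\mathcal A^k}EC_P(\alpha')+\epsilon .$$
*It* PACT-learns $\mathcal A^k$ *if its running time is polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

Fix $k\le n$. A *state* $\rho$ is an assignment to $|\rho|\le k$ attributes. A *continuation* from $\rho$ is a tree on the other attributes, of depth at most $k-|\rho|$. When $P(\rho)>0$, let $V(\rho)$ be the least expected cost of a continuation, conditional on $\rho$. A randomized continuation is a mixture of trees, so it too costs at least $V(\rho)$. Let $\alpha^*$ be a classifier that acts optimally at every state of positive probability and stops at all other states.

### 2.1 Measuring the Costs

Put
$$R=\frac{e_0e_1}{e_0+e_1}\le\frac12 .$$
A *random guess* answers 1 with probability $e_1/(e_0+e_1)$. Its expected penalty is $R$, whatever the label. Hence at every state the better of the two answers costs at most $R$, and $V(\rho)\le R$.

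**Definition 2** *The costs have* width $\kappa\ge1$ *with* margin $\gamma\in(0,1]$ *if any $\kappa+1$ distinct tests cost at least $R+\gamma$ in total.*

Greiner et al. use the parameter $k(\mathrm{err},c)$, the largest number of tests whose total cost is at most the larger penalty. This is always a width, with margin $1/2$. If every test costs at least $R/K$ for some $K\ge1$, then $\lfloor K\rfloor$ is a width, with a margin that depends only on $K$ and $R$.

Given $\kappa$ and $\gamma$, we write $\eta=\gamma/(\kappa+1)$. At most $\kappa$ attributes cost less than $\eta$.

## 3 How Many Tests Are Worth Making?

The truncation bound of [GGR02] applies Markov's inequality to the expected cost at the root. But $V\le R$ holds at every state, and this gives geometric decay. Define
$$\theta_d=\prod_{i=1}^{d+1}\max\Big\{0,\,1-\frac{c_i}{R}\Big\}\quad(d<n),\qquad\theta_d=0\quad(d\ge n).$$
Let $W_d(\rho)$ be the least cost of a continuation that follows $\alpha^*$ from $\rho$, may stop early with either answer, and makes at most $d$ tests.

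**Proposition 3** *At every state of positive probability, $V(\rho)\ge(1-\theta_d)W_d(\rho)$. In particular, $W_d(\rho)\le V(\rho)+R\theta_d$.*

**Proof:** Let $\theta_d(\rho)\le\theta_d$ be the same product, formed from the attributes unassigned in $\rho$. We prove the first claim with $\theta_d(\rho)$, by induction on $d$. The second follows because $W_d\le R$.

If $\alpha^*$ stops at $\rho$, then $W_d(\rho)=V(\rho)$. Otherwise it tests some $x_i$, and $c_i\le V(\rho)\le R$. For $d=0$,
$$V(\rho)\ge c_i\ge (c_i/R)W_0(\rho)\ge(1-\theta_0(\rho))W_0(\rho).$$
For $d\ge1$, let $\rho'$ be the random next state. The number $\theta'=\theta_{d-1}(\rho')$ does not depend on the outcome of the test, and $(1-c_i/R)\theta'\le\theta_d(\rho)$. Therefore
$$\begin{aligned}
V(\rho)=c_i+E\,V(\rho')&\ge\theta'c_i+(1-\theta')\big(c_i+E\,W_{d-1}(\rho')\big)\\
&\ge\big(\theta'c_i/R+1-\theta'\big)W_d(\rho)\\
&\ge(1-\theta_d(\rho))W_d(\rho).\qquad∎
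\end{aligned}$$

The *horizon* $h(\epsilon)$ is the least $d$ with $R\theta_d\le\epsilon/2$. It can be computed from the costs alone. From $1-t\le e^{-t}$ and $R\le1/2$ we obtain
$$h(\epsilon)\le K\ln\frac1\epsilon\qquad\text{if every test costs at least }R/K,\tag{2}$$
$$h(\epsilon)\le\kappa+\frac1{2\eta}\ln\frac1\epsilon\qquad\text{if the costs have width }\kappa\text{ and margin }\gamma.\tag{3}$$

## 4 Learning $\mathcal A^k$ for Every $k$

### 4.1 Arbitrary Distributions

Put $H=\min\{k,h(\epsilon)\}$. By Proposition 3, some tree of depth $H$ is within $\epsilon/2$ of the best in $\mathcal A^k$. We can therefore run the dynamic program of [GGR02] to depth $H$ only.

There is a further saving in its last two levels. For each outcome of each possible next test, the program must choose a final test. All these choices can be made together by one approximate nearest-neighbor computation.

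**Theorem 4** *Let $k\le n$, the costs, the concept and the distribution be arbitrary, and let $H=\min\{k,h(\epsilon)\}\ge1$.*

*(a) $\mathcal A^k$ can be learned from $m=O\big(H^2\epsilon^{-2}[2^H\log n+\log(1/\delta)]\big)$ examples, in time $O(m\,n^H)$. The output has depth at most $H$.*

*(b) For fixed $\epsilon$, $\delta$ and $H\ge2$, a randomized learner achieves this in time $O\big(n^{H-\Omega(\epsilon^{1/3}/\log(2/\epsilon))}\big)$. The constant in $\Omega(\cdot)$ is absolute.*

For constant $k$, part (a) implies (1). For $k=n$ and $\kappa=k(\mathrm{err},c)$, it lowers the exponent of $n$ from $\kappa/\epsilon$ to at most $\kappa+(\kappa+1)\ln(1/\epsilon)$.

For fixed width and margin, (3) also makes $2^H$ polynomial in $1/\epsilon$. Both the sample and the output then have polynomial size. Section 5.3 of [GGR02] asks whether computation is the only obstacle when the expected number of tests is bounded. The answer is yes when that bound comes from the costs.

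### 4.2 The Exponent Is Nearly Optimal

If every test costs at least $R/K$, for fixed $K$, then Theorem 4 learns $\mathcal A^{all}$ with constant confidence in time $n^{K\ln(1/\epsilon)}\,\mathrm{poly}(n/\epsilon)$. Even the coefficient in this exponent is close to the truth.

We use the randomized Strong Exponential Time Hypothesis (SETH) [IP01]. It states that there is no $\beta<1$ such that, for every $w$, satisfiability of $w$-CNF formulas on $N$ variables can be decided with bounded error in time $O(2^{\beta N})$.

**Theorem 5** *Assume SETH, and fix an integer $K\ge8$. No algorithm learns $\mathcal A^{all}$, with $\delta=1/3$, in time*
$$n^{(K-6)\ln(1/\epsilon)}\,\mathrm{poly}(n/\epsilon).$$
*This holds even when $e_0=e_1=1$, every test costs at least $R/K$, and the concept is a single attribute. The output may use any representation, provided the time bound also covers classifying one instance.*

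The NP-hardness results of [GGR02] use a ratio of penalty to test cost that grows with the instance. Here the ratio is constant.

## 5 Learning in Polynomial Time

### 5.1 Weakly Dependent Attributes

The hard distributions of Theorem 5 contain large groups of almost identical attributes. A condition on second moments excludes such groups, and it is enough to make the problem tractable.

**Definition 6** *A distribution is* $\lambda$-bounded *if, for every partial assignment $\rho$ of positive probability and all real $a_1,\dots,a_n$,*
$$\mathrm{Var}\Big(\sum_i a_ix_i\ \Big|\ \rho\Big)\le\lambda\sum_i a_i^2 .$$

The condition does not involve the label. Product distributions are $\frac14$-bounded. A distribution whose probabilities are all within a factor $\Lambda$ of those of a product distribution is $\Lambda^2/4$-bounded. The spectrally independent distributions of [ALO20], with a constant parameter, are $O(1)$-bounded.

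**Theorem 7** *Fix $\kappa$, $\gamma$ and $\lambda$, and suppose the costs have width $\kappa$ with margin $\gamma$. For every $k\le n$, the class $\mathcal A^k$ can be PACT-learned, for any concept and any $\lambda$-bounded distribution, in time*
$$n^{\kappa}\,\mathrm{poly}(1/\epsilon)\,\log(n/\delta).$$
*The polynomial depends only on $\kappa$, $\gamma$ and $\lambda$.*

Thus the learner competes with all active classifiers, while its dependence on $n$ and $\delta$ is that of (1) for classifiers limited to $\kappa$ tests. The theorem also covers $\mathcal A^{\log n}$. This is consistent with the obstacle in Section 5.1 of [GGR02], where the reduction from learning decision trees uses unbounded width.

The idea is to compute, at each state, a *shortlist* of constantly many attributes that contains the test chosen by $\alpha^*$. A search of depth $O(\log(1/\epsilon))$ over shortlists has polynomial size. The shortlist must contain an exactly optimal test, since a constant loss at the root would already exceed $\epsilon$. Constant-accuracy statistics nevertheless suffice, because an optimal test must be useful enough to repay its price.

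Figure 1 gives the rule. Its constants $D,T,\tau,M$ are chosen in the appendix.

```
Algorithm Shortlist(ρ)
  % Uses the examples that extend ρ and the attributes unassigned in ρ
  J_0 := the attributes that cost less than η
  For t = 0, ..., T-1 do
    J_{t+1} := J_t
    For each event A = "y = b and G", where G is a conjunction
        of at most D literals on J_t, do
      Greedily choose a maximal family of conjunctions C, each of at
        most κ literals, on pairwise disjoint sets of attributes,
        with |empirical Cov(A, C)| > 2τ
      If the family has more than M members, Return the empty list
      Add the attributes of the family to J_{t+1}
  Return J_T
```
Figure 1: The shortlist rule for $\lambda$-bounded distributions

Weak dependence keeps the sets $J_t$ small. Suppose the optimal test lay outside them. We could then invent the values of the outside attributes instead of buying them. On paths that use at most $\kappa$ such attributes, this changes almost nothing. On paths that use more, the money saved pays for a random guess. The result would cost less than the optimum, which is impossible.

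### 5.2 Product Distributions

The degree of the polynomial in Theorem 7 grows very rapidly with its parameters. For product distributions, a different shortlist gives a moderate degree in $1/\epsilon$, in exchange for a larger power of $n$.

**Theorem 8** *Fix $0<c\le1/2$, and suppose every test costs at least $c$. For every $k\le n$, the class $\mathcal A^k$ can be PACT-learned, for any concept and any product distribution, in time $(n/\epsilon)^{O(c^{-1}\log(1/c))}\log(2/\delta)$.*

### 5.3 Summary

| Setting | Time in [GGR02] | Time here |
|---|---|---|
| Fixed $k\ge2$ and $\epsilon$, any costs, any $P$ | $n^k\log n$ | $n^{k-\Omega(\epsilon^{1/3}/\log(2/\epsilon))}$ |
| $\mathcal A^{all}$, costs at least $R/K$, any $P$ | $n^{O(1/\epsilon)}$ | $n^{K\ln(1/\epsilon)}\mathrm{poly}(n/\epsilon)$, nearly optimal under SETH |
| $\mathcal A^{all}$, width $\kappa$, $\lambda$-bounded $P$ | $n^{O(1/\epsilon)}$ | $n^\kappa\,\mathrm{poly}(1/\epsilon)\log n$ |

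Table 1: Learning times for arbitrary concepts, with $\delta$, $\lambda$ and the cost parameters fixed

## 6 Related Work

**Active classification:** The closest work is [GGR02], from which we take the model and the dynamic program. Its polynomial-time result for $\mathcal A^{all}$ allows arbitrary costs, but requires a product distribution and a conjunctive concept. Bayer-Zubek and Dietterich [BD05] learn diagnostic policies by systematic search. Bingham [Bin26] bounds the suboptimality of greedy acquisition for an information-based objective.

**Truncation:** Approximating Bayes sequential procedures by truncated ones is classical [Hoe60]. Lincoln and Rantzer [LR06] show that value iteration converges geometrically when the optimal remaining cost is at most a constant times the cost of a step. Proposition 3 adapts that argument to tests that have different prices and are used only once. Theorem 4(a) combines it with standard uniform convergence. Theorem 4(b) uses the nearest-neighbor algorithm of Alman, Chan and Williams [ACW16] as a black box.

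**Influential attributes:** Blanc, Lange and Tan [BLT21], and Nadimpalli, Qiao and Rubinfeld [NQR25], give query strategies for arbitrary functions of uniform inputs. Their cost guarantees lose factors that depend on total influence and on the error, whereas ours are additive. Blanc, Lange, Qiao and Tan [BLQT22] speed up a search over decision trees by restricting each node to influential variables, and our use of shortlists follows theirs. They use membership queries under the uniform distribution and obtain almost polynomial time. In our setting the prices make the lists constant in size. Our main additional work is to find these lists from random examples with dependent attributes.

**Hardness:** Koch, Strassle and Tan [KST23] prove superpolynomial lower bounds for learning decision trees of bounded size. Theorem 5 places no bound on size or depth, so the costs alone must force the shape of the tree. Representing the assignments to a block of variables by separate objects is a standard device in SETH reductions [PW10].

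## 7 Conclusions and Future Work

When tests have non-negligible prices, no fixed limit on their number is needed. For arbitrary distributions, the best exponent of $n$ lies between $(K-6)\ln(1/\epsilon)$ and $K\ln(1/\epsilon)$, assuming SETH. For weakly dependent attributes, the problem is polynomial for every concept.

When tests are free, our only gain in time over (1) is the small saving of Theorem 4(b). We do not know whether the degree in Theorem 7 can be made comparable to that in Theorem 8. Nor do we know whether Theorem 7 extends to mixtures of a few product distributions, which need not be $O(1)$-bounded. We have not treated classifiers that receive some attributes free at the start.

## A Proofs

There are at most $(n+2)^{2^{H+1}}$ trees of depth at most $H$, and each has total cost in $[0,H+1]$ on every instance. By Hoeffding's inequality and a union bound, the sample size in Theorem 4(a) ensures the following with probability at least $1-\delta/2$:

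> **(U)** Every tree of depth at most $H$ has empirical cost within $\epsilon/8$ of its expected cost.

**Proof of Theorem 4:** (a) We minimize empirical cost over $\mathcal A^H$ recursively. At a state, compare the two answers with each available test followed by its best continuations. Pass to each child only the examples that reach it, and stop at children that have none. An example lies on at most $n^j$ search paths of length $j$, so the time is $O(mn^H)$. By Proposition 3 and (U), the excess cost over the best tree in $\mathcal A^k$ is at most $\epsilon/2+\epsilon/4$.

(b) It suffices to minimize empirical cost to within $\epsilon/4$. We use the following case of [ACW16, Theorem 1.5]. Fix $\nu\in(0,1/2)$. Given $N$ red and $N$ blue points in $\{0,1\}^p$, one can find a $(1+\nu)$-approximate Hamming nearest blue neighbor of every red point in randomized time
$$\big(pN+N^{2-\Omega(\nu^{1/3}/\log(1/\nu))}\big)\,\mathrm{polylog}\,N .$$

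Consider a state of depth $H-2$ reached by $m'\ge1$ examples. Put $q=\lceil16/\epsilon\rceil$ and $\nu=\epsilon/32$.

- For each literal, form its indicator vector on these examples and repeat each entry $2q$ times. Call the result $u$.
- Each of the at most $4n+2$ trees of depth at most one has a cost in $[0,2]$ on each example. Multiply this cost by $q$, round down, and write the result in unary using $2q$ bits. Call the concatenation $v$.

The total cost of the tree on the examples satisfying the literal lies between $\langle u,v\rangle/q$ and $\langle u,v\rangle/q+m'/q$.

Turn $u$ into a red point by the substitution $0\mapsto00$, $1\mapsto10$. Turn $v$ into a blue point by $0\mapsto10$, $1\mapsto01$. The distance between the two points is
$$\sum_j(1-u_j)+2\langle u,v\rangle\ \le\ 4qm'.$$
An approximate nearest neighbor therefore minimizes $\langle u,v\rangle$ to within $2\nu qm'$. For each literal, this gives a final subtree whose total cost is within $m'(2\nu+1/q)\le m'\epsilon/8$ of the best.

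Attach these subtrees to the two outcomes of each test, and delete any repeated tests. Evaluate the resulting $O(n)$ trees and the two answers, and keep the best. The loss at this state is at most $m'\epsilon/4$. The states at depth $H-2$ of any one tree receive disjoint sets of examples. Exact recursion above that level therefore loses at most $\epsilon/4$ in average cost.

There are $O(n^{H-2})$ such states, each with $N=O(n)$ and $p=O(\log n)$. Repeat each call $O(\log n)$ times and keep the closest neighbors found. Then all calls succeed with probability at least $1-\delta/2$, and the time bound follows. ∎

**Proof of Theorem 5:** Put
$$c=\frac1{2K}\le\frac1{16},\qquad s=2c(1+8c)\le3c,\qquad g=2c^2 .$$
Direct calculation gives
$$s/2\ge c+2cs+g,\qquad 2c\ge c+2cs+g,\qquad cs\ge g.\tag{4}$$

Take a $w$-CNF formula with $N$ variables and $q=N^{O(w)}$ clauses. Divide its variables into $d=\lceil\sqrt N\rceil$ blocks of at most $d$ variables each. *Level* $j$ has one attribute $x_{j,a}$ for each assignment $a$ to block $j$, and two further attributes $u_j,v_j$. All of these cost $c$. One more attribute $x_0$ costs 1, and $\varphi(x)=x_0$. Thus $R=1/2$ and $\log_2n\le d+O(\log N)$.

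Call a classifier *canonical*, with assignment $(a_1,\dots,a_d)$, if it acts as follows. It tests $x_{1,a_1},x_{2,a_2},\dots$ until it sees a 1. If this happens at level $j$, it tests $u_j$ and $v_j$, in either order, and answers $u_j\oplus v_j$. If it sees $d$ zeros, it answers 0.

We mix two distributions. The first forces the classifier to be canonical, and the second scores its assignment.

*The distribution $P_0$.* Draw independent bits $z_j,u_j,v_j$, where $\Pr[z_j=1]=s$ and $u_j,v_j$ are fair. Set $x_{j,a}=z_j$ for all $a$. Let $L$ be the least $j$ with $z_j=1$, and set $x_0=u_L\oplus v_L$. If there is no such $j$, set $L=d+1$ and $x_0=0$. All canonical classifiers have the same cost $V^0$ under $P_0$.

*Claim.* Every other classifier costs at least $V^0+\Gamma$ under $P_0$, where $\Gamma=gs(1-s)^d/4$.

Consider the nodes at which a classifier first departs from canonical behavior. They represent disjoint events, each of probability at least $s(1-s)^d/4$. Replacing their subtrees by canonical continuations produces a canonical classifier. So it suffices to show that each departure raises the conditional cost by at least $g$.

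*Case 1: the node follows a 1 in the initial scan, or follows $d$ zeros.* The label is then a known bit plus the parity of $r\le2$ unread fair bits. Those bits are independent of all other attributes except $x_0$. The canonical continuation costs $rc$. Any run must read all $r$ bits, or pay 1 for $x_0$, or err with conditional probability $1/2$. Each of these costs at least $rc$, so a test of any other attribute wastes $c\ge g$. The remaining departures are a premature answer, a wrong answer and a test of $x_0$. Each costs at least $1/2\ge rc+g$.

*Case 2: the node has seen only $z_1=\dots=z_{j-1}=0$, where $j\le d$.* Condition on this event. The canonical continuation costs
$$\sum_{i=j}^d\Pr[L\ge i]\,(c+2cs).\tag{5}$$
We may assume that the departing continuation never tests $x_0$. Indeed, answering instead costs no more, and an answer at the present node is still a departure. Define
$$X_i=c\cdot\#\{\text{tests at level }i\}+\tfrac12\,\mathbf 1[\,z_i=1\text{ and }u_i,v_i\text{ are not both tested}\,].$$
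If $L=i$ and one of $u_i,v_i$ is untested, flipping the first untested one preserves the run and changes the label. The continuation therefore costs at least
$$\sum_{i=j}^dE\big[\mathbf 1_{L\ge i}X_i\big]+c\,E\,\#\{\text{further tests at levels below }j\text{ or above }L\}.\tag{6}$$

Fix the bits $z,u,v$ at all levels other than $i$. This determines whether $L\ge i$, and it reduces the continuation to a tree on level $i$. There are three possibilities.

- If this tree makes no test, then $EX_i=s/2$.
- If it begins with some $x_{i,a}$, then $EX_i\ge c+s\min\{2c,\frac12\}=c+2cs$.
- If it begins with $u_i$ or $v_i$, then $EX_i\ge c+\min\{c,s/2\}=2c$.

By (4), each summand of (6) is at least the corresponding summand of (5). If the departure is an answer, or a test of $u_j$ or $v_j$, the summand for $i=j$ is larger by at least $g$. A test below level $j$ contributes $c$ to the last term of (6). A test above level $j$ contributes at least $c\Pr[L=j]=cs\ge g$. This proves the claim.

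*The distribution $P_1$.* Choose a clause $C$ uniformly. Let $B(C)$ be the set of blocks that it meets, and choose $\sigma\in\{0,1\}^{B(C)}$ uniformly. Set
$$x_{j,a}=\sigma_j\oplus\mathbf 1[a\text{ satisfies a literal of }C]\qquad(j\in B(C)),$$
and set $x_{j,a}=0$ for all other $j$. Put $x_0=\mathbf 1[\sigma=0]$, and put $u_j=x_0$ and $v_j=0$ for all $j$.

Consider a canonical classifier. Given $C$, the vector $(x_{j,a_j})_{j\in B(C)}$ is uniform, so the expected test cost does not depend on the assignment. The classifier errs exactly when it sees $d$ zeros and $\sigma=0$. This happens exactly when $\sigma=0$ and its assignment falsifies $C$. Its cost under $P_1$ is therefore a constant plus
$$\frac1q\sum_{C\text{ falsified}}2^{-|B(C)|}.$$
This cost is also at most $c(d+2)+1\le d+1$.

*The reduction.* Let
$$\mu=\frac{\Gamma}{4(d+1)},\qquad P=(1-\mu)P_0+\mu P_1,\qquad\epsilon=\frac{\mu\,2^{-w}}{2q}.$$
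Under $P$, canonical classifiers cost at most $(1-\mu)V^0+\Gamma/4$, and all others cost at least $(1-\mu)V^0+3\Gamma/4$. Every $\epsilon$-optimal classifier is thus canonical. If the formula is satisfiable, its assignment is satisfying, since a falsified clause adds at least $2\epsilon$ to the cost.

We can sample from $P$ in expected time polynomial in $n$ and $N$. Run the learner, apply its output to the all-zero instance, read an assignment from the tests made, and check that assignment. This decides satisfiability with bounded error.

Finally,
$$\ln\frac1{1-s}\le\frac{2c(1+8c)}{1-3c}\le\frac{2c}{1-11c}=\frac1{K-11/2},$$
so $\ln(1/\epsilon)\le d/(K-11/2)+O(\log N)$. The assumed learner would give a total time of $2^{\beta N+o(N)}$, where $\beta=(K-6)/(K-11/2)<1$ does not depend on $w$. This contradicts SETH. ∎

Theorems 7 and 8 use the following lemma. Call the sample *$(D',\zeta)$-accurate at $\rho$* if the empirical value of $\Pr[\,y=b\text{ and }C\mid\rho\,]$ is within $\zeta$ of the true value, for both labels $b$ and all conjunctions $C$ of at most $D'$ literals.

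**Lemma 9** *Suppose $h(\epsilon)=O(\log(2/\epsilon))$. Let $B,D',p\ge1$ and $\zeta\in(0,1)$ be constants. Suppose a rule, given a state $\rho$ and $m$ examples, returns at most $B$ attributes in time $O(mn^p)$. Suppose also that its list contains the test of $\alpha^*$ at $\rho$, if there is one, whenever the sample is $(D',\zeta)$-accurate at $\rho$. Then $\mathcal A^k$ can be learned in time $n^p\,\mathrm{poly}(1/\epsilon)\log(n/\delta)$.*

**Proof:** Put $\pi=\epsilon2^{-H}/4$. Consider the events given by a conjunction of at most $H+D'$ literals, with or without a specified label. With probability at least $1-\delta$, a sample of size $m=\mathrm{poly}(1/\epsilon)\log(n/\delta)$ satisfies (U) and estimates the probabilities of all these events to within $\pi\zeta/2$. It is then $(D',\zeta)$-accurate at every state with $|\rho|\le H$ and $P(\rho)\ge\pi$.

Run the recursion of Theorem 4(a), trying only the listed tests at each state. It visits $O((2B)^H)=\mathrm{poly}(1/\epsilon)$ states, which gives the time bound.

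By Proposition 3, some pruning of $\alpha^*$ has depth at most $H$ and excess cost at most $\epsilon/2$. Replace each of its topmost nodes of probability below $\pi$ by a leaf with the better answer. This adds at most $2^H\pi R\le\epsilon/8$, and the resulting tree uses only listed tests. By (U), the output has excess cost at most $\epsilon/2+\epsilon/8+\epsilon/4<\epsilon$. ∎

The next lemma passes from linear functions, which Definition 6 controls, to conjunctions. We identify events with their indicators.

**Lemma 10** *There is a computable function $M(\ell,\tau,\lambda)$ with the following property. Let the distribution be $\lambda$-bounded, let $|f|\le1$, and let $\tau>0$. Suppose $C_1,\dots,C_m$ are conjunctions of at most $\ell$ literals, on pairwise disjoint sets of attributes, with $|\mathrm{Cov}(f,C_j)|\ge\tau$ for all $j$. Then $m\le M(\ell,\tau,\lambda)$.*

**Proof:** We use induction on $\ell$, starting from $M(0,\tau,\lambda)=0$. For $\ell\ge1$, put
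$$r=\lfloor4\lambda/\tau^2\rfloor+1,\qquad\tau'=\frac{\tau}{4r2^{\ell r}},\qquad M(\ell,\tau,\lambda)=r+2^{\ell r}M(\ell-1,\tau',\lambda).$$
Suppose that $m$ is larger than this. Single out one literal in each $C_j$, and let $U_j$ be the set of its other attributes. Put $f_0=(f-Ef)/2$. For a set $S$ of attributes, define
$$\Delta(S)=E\big|E[f_0\mid x_S]\big|=\sum_\sigma\big|E[f_0\mathbf 1_\sigma]\big|,$$
where $\sigma$ ranges over the assignments to $S$. Note that $\Delta(\emptyset)=0$.

We choose $r$ indices one at a time. Let $S$ be the union of the sets $U_j$ chosen so far. Call $j$ *bad* if $|\mathrm{Cov}(f_0\mathbf 1_\sigma,\mathbf 1_{\sigma'})|\ge\tau'$ for some assignments $\sigma$ to $S$ and $\sigma'$ to $U_j$. By induction, each $\sigma$ makes at most $M(\ell-1,\tau',\lambda)$ indices bad. There are at most $2^{\ell r}$ choices of $\sigma$, so some unchosen $j$ is not bad. Choose it. Then
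$$\Delta(S\cup U_j)\le\sum_{\sigma,\sigma'}\Big(\big|E[f_0\mathbf 1_\sigma]\big|\Pr[\sigma']+\tau'\Big)\le\Delta(S)+2^{\ell r}\tau'.$$
After $r$ choices, $\Delta(S)\le\tau/4$.

Let $Z$ be the sum of the chosen $C_j$, with signs such that $\mathrm{Cov}(f,Z)\ge r\tau$. Given $x_S$, the function $Z$ is affine in $r$ distinct attributes, with coefficients in $\{0,\pm1\}$. Hence $\mathrm{Var}(Z\mid x_S)\le\lambda r$. Since $|Z|\le r$,
$$r\tau\le E\,\mathrm{Cov}(f,Z\mid x_S)+E\big[E[2f_0\mid x_S]\,E[Z\mid x_S]\big]\le\sqrt{\lambda r}+r\tau/2 .$$
This gives $r\le4\lambda/\tau^2$, a contradiction. ∎

**Proof of Theorem 7:** In Figure 1, take
$$D=\kappa+\Big\lceil\frac{\ln(2/\eta)}{2\eta}\Big\rceil,\qquad T=\Big\lceil\frac{2D}\eta\Big\rceil,\qquad\tau=\frac{\eta}{24\cdot2^D(D+1)},\qquad M=M(\kappa,\tau,\lambda).$$
We verify the hypotheses of Lemma 9 with $p=\kappa$, $D'=D+\kappa$ and $\zeta=\tau/4$. The bound on the horizon is (3).

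*Size and time.* We have $|J_0|\le\kappa$ and
$$|J_{t+1}|\le|J_t|+2(2|J_t|+1)^D\kappa M .$$
So the list has constant size. The rule makes a constant number of passes through the $O(n^\kappa)$ conjunctions, and takes time $O(mn^\kappa)$.

*What the sets guarantee.* Assume the sample is accurate at $\rho$, and condition on $\rho$ from now on. The conditional distribution is still $\lambda$-bounded. Every covariance used by the rule is estimated to within $4\zeta=\tau$. By Lemma 10, no family has more than $M$ members. Maximality of the families then gives
$$|\Pr[A\text{ and }C]-\Pr[A]\Pr[C]|\le3\tau\tag{7}$$
whenever $A$ specifies the label and at most $D$ literals on $J_t$, and $C$ is a conjunction of at most $\kappa$ literals outside $J_{t+1}$.

*The optimal test is listed.* Suppose $\alpha^*$ tests $x_i$ at $\rho$, with $i\notin J_T$. Then $c_i\ge\eta$. Our choice of $D$ gives
$$R\theta_{D-1}\le\tfrac12e^{-2\eta(D-\kappa)}\le\eta/4 .$$
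Apply Proposition 3 after each outcome of this test. We obtain a continuation $\alpha$ with root $x_i$, depth at most $D$, and cost at most $V(\rho)+\eta/4$.

The $T$ layers $J_{t+1}\setminus J_t$ are disjoint, and each run of $\alpha$ touches at most $D$ of them. Fix a $t$ whose layer is touched with probability at most $D/T$. Call the attributes in $J_t$ *inner*, and those outside $J_{t+1}$ *outer*. The root is outer.

Cut $\alpha$ just before it first requests an attribute of this layer or a $(\kappa+1)$st outer attribute. For a leaf $v$ of the cut tree and a label $b$, define $G(v,b)$ as follows. Take the cost of the inner tests on the path to $v$. Add the penalty at $v$ if it is an original leaf, and add $R$ if it is a cut. Thus $0\le G\le D+1$.

Compare the actual cost of a run of $\alpha$ with $G$.

- At an original leaf, the run has also paid for the root, so it costs at least $G+\eta$.
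- At a cut caused by an outer attribute, the run pays for $\kappa+1$ distinct outer tests. These cost at least $R+\gamma$, so the run again costs at least $G+\eta$.
- At a cut caused by the layer, the run costs at least $G+\eta-R$.

Consequently
$$E\,G\le V(\rho)+\eta/4-\eta+RD/T\le V(\rho)-\eta/2.\tag{8}$$

Now define a randomized continuation $\alpha'$. It draws an independent instance $x'$ from the conditional distribution and runs the cut tree. It buys inner attributes from the real instance, and reads outer attributes from $x'$ at no cost. At a cut it makes a random guess. (This continuation is used only in the analysis.)

Let $A$ be the event that $y=b$ and the inner literals leading to $v$ hold. Let $C$ be the conjunction of the at most $\kappa$ outer literals leading to $v$. The pair $(v,b)$ has probability $\Pr[A\text{ and }C]$ under $\alpha$, and probability $\Pr[A]\Pr[C]$ under $\alpha'$. Given this pair, the expected cost of $\alpha'$ is exactly $G(v,b)$. There are at most $2^{D+1}$ pairs. By (7) and (8), the cost of $\alpha'$ is at most
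$$V(\rho)-\eta/2+2^{D+1}\cdot3\tau\,(D+1)=V(\rho)-\eta/4 .$$
But $\alpha'$ makes at most $k-|\rho|$ tests, so this contradicts the definition of $V(\rho)$. Hence $i\in J_T$, and Lemma 9 applies. ∎

**Proof of Theorem 8:** Let $D=\lceil\ln(4/c)/(2c)\rceil$, so that $R\theta_{D-1}\le c/8$. At a state $\rho$, let $U$ be the least cost of a continuation of depth at most $D$. Let $U_i$ be the least cost of such a continuation with root $x_i$. The recursion of Theorem 4(a) computes their empirical counterparts $\hat U,\hat U_i$ in time $O(mn^D)$. The rule returns
$$J=\{\,i:\hat U_i\le\hat U+c/4\,\},$$
or the empty list if $|J|>c^{-3}$.

Suppose the sample is $(D,\zeta)$-accurate at $\rho$, where $\zeta=c/(16\cdot2^{D+1}(D+1))$. Then all these estimates have error at most $c/16$. By Proposition 3, $V(\rho)\le U\le V(\rho)+c/8$, and the test $x_i$ of $\alpha^*$ has $U_i\le V(\rho)+c/8$. So $J$ contains that test, and every $i\in J$ has $U_i\le V(\rho)+c/2$. It remains to prove $|J|\le c^{-3}$.

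Condition on $\rho$, which leaves a product distribution. Fix $i\in J$, and let $f(x)\in\{0,1\}$ be the output of a tree attaining $U_i$. Its penalty is
$$e_1y+e_0f-(e_0+e_1)yf .$$
Replace its root test by an independent draw from the law of $x_i$. This saves $c_i$, and changes neither the expected cost of the later tests nor the expected output. The new continuation costs at least $V(\rho)$. Writing $E_i$ for averaging over $x_i$, we get
$$V(\rho)\le U_i-c_i+(e_0+e_1)\,E[y(f-E_if)],$$
and hence $E[y(f-E_if)]\ge c/4$.

Expand $y$ and $f$ in the orthonormal Fourier basis of the product distribution, omitting constant attributes. Whether the tree tests $x_j$ does not depend on $x_j$, and if it does not test $x_j$, changing $x_j$ leaves the output unchanged. Therefore
$$\sum_S|S|\hat f(S)^2=\sum_jE(f-E_jf)^2\le\frac14\sum_j\Pr[x_j\text{ is tested}]\le\frac{U_i}{4c}\le\frac1{4c}.$$
By the Cauchy–Schwarz inequality,
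$$\frac{c^2}{16}\le\Big(\sum_{S\ni i}\hat y(S)\hat f(S)\Big)^2\le\frac1{4c}\sum_{S\ni i}\frac{\hat y(S)^2}{|S|}.$$
The last sum is thus at least $c^3/4$ for each $i\in J$. Its total over all $i$ is $\mathrm{Var}(y)\le1/4$. Hence $|J|\le c^{-3}$.

Apply Lemma 9 with $B=c^{-3}$ and $p=D'=D$. By (2), $H\le\ln(1/\epsilon)/(2c)$. The search takes time $O((2B)^H\,m\,n^D)$, with $m=O(4^H(H+1)^2\epsilon^{-2}\log(n/\delta))$. This is within the stated bound. ∎
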